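# A covering proof of the boundedness of Lagrange multipliers for dually compact cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Durea, Dutta and Tammer proved that, for a smooth vector optimization problem with a dually compact constraint cone, a nonempty set of Lagrange multipliers with fixed objective multiplier is bounded exactly when a dual Mangasarian–Fromovitz condition holds. We prove this by one separation and one finite cover. The proof uses no weak\* topology, gives a norm estimate, and does not need their sequential compactness assumption on the dual ball. The same lemma bounds the multipliers of pseudo-Lipschitz, coderivatively regular problems in reflexive spaces.

*Keywords:* Lagrange multipliers; vector optimization; Mangasarian–Fromovitz conditions; dually compact cones

## 1. Introduction

A constraint qualification guarantees that Lagrange multipliers exist, and it may also control their size. For smooth scalar programs in finite dimensions, Gauvin [4] showed that the condition of Mangasarian and Fromovitz [7] holds at a local minimizer exactly when the multiplier set is nonempty and bounded. Zowe and Kurcyusz [12] obtained boundedness in Banach spaces from a surjectivity condition by means of a generalized open mapping theorem; see also Pomerol [10].

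In vector optimization the objective carries a multiplier of its own, which has to be fixed or normalized before boundedness can be expected. Dutta and Lalitha [3] treated the finite dimensional case. Durea, Dutta and Tammer [2] passed to normed spaces, using the dually compact cones of Zheng and Ng [11]. Their main result, [2, Theorem 3.1], is the subject of this note.

The proof in [2] assumes that the dual unit ball of the constraint space is weak\* sequentially compact. It normalizes an unbounded sequence of multipliers, extracts a weak\* convergent subsequence, and passes to the limit in the multiplier equation. To see that the limit is nonzero, it needs the auxiliary fact that weak\* null sequences in the dual cone are norm null. Subnets and the Banach–Alaoglu theorem would remove the assumption but leave all these steps in place. The open mapping approach requires complete spaces and surjectivity of the linearized constraint, whereas the hypothesis of [2] directly gives only density.

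We show that density is enough, and that none of these steps is needed. The linearized constraint approximates the compact set in the definition of dual compactness to within $1/2$, using finitely many directions. Evaluating a multiplier on those directions bounds its norm.

The ingredients have precedents. With one direction, our inequality is the classical bound obtained from a Slater or Mangasarian–Fromovitz point. Covering a compact set and absorbing half of a norm is the device used in [2, Section 2], following [11], to replace the compact set by a finite one. Our observation is that the centres of the cover can be supplied by the linearized constraint, so that this device alone proves the theorem. Removing a compact term from an estimate by an injectivity condition is familiar from Peetre's lemma [9], and Liu, Lü, Zhang and Zhang [5] relate constraint qualifications to a priori estimates. We do not know of an earlier proof of the theorem along the present lines.

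Section 2 contains the notation and the covering lemma. Section 3 proves the main theorem and the two further results that [2] draws from it, using no outside result except the Hahn–Banach theorem. Section 4 applies the lemma to nonsmooth data. There, as in [2], the existence of a Fritz John pair is quoted from [11]. Section 5 treats an approximation problem.

## 2. Preliminaries

Throughout, $X,Y,Z$ are real normed spaces, $K\subset Y$ and $Q\subset Z$ are closed convex cones, and every cone contains $0$. We write $U_Z$ for the closed unit ball of $Z$ and
$$Q^*:=\{z^*\in Z^*\mid z^*(q)\ge 0\ \ \forall q\in Q\}.$$
Given $f:X\to Y$ and $g:X\to Z$, we consider
$$(\mathcal P)\qquad \min f(x)\quad\text{subject to } g(x)\in -Q.$$
When $\operatorname{int}K\ne\emptyset$, a feasible point $\bar x$ is a *weak minimum* if no feasible $x$ satisfies $f(x)-f(\bar x)\in-\operatorname{int}K$.

**Definition 2.1** ([11]). The cone $Q$ is *dually compact* if there is a nonempty compact set $C\subset Z$ such that
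$$\|z^*\|\le\sup_{c\in C}z^*(c)\qquad\forall z^*\in Q^*.\tag{1}$$

Conditions of this form go back to Loewen [6]; see [1] for the related theory of compactly epi-Lipschitzian convex sets.

**Lemma 2.1.** *Let $Q$ be dually compact and let $V\subset Z$ be a convex cone. Suppose that $0$ is the only element of $Q^*$ that is nonpositive on $V$. Then $V-Q$ is dense in $Z$, and there are $v_1,\dots,v_n\in V$ such that*
$$\|z^*\|\le 2\max_i z^*(v_i)\qquad\forall z^*\in Q^*.\tag{2}$$

**Proof.** A functional that is nonpositive on the convex cone $V-Q$ belongs to $Q^*$ and is nonpositive on $V$, so it is zero. By the Hahn–Banach theorem, $V-Q$ is dense. Hence the open sets $v-Q+\frac12\operatorname{int}U_Z$, $v\in V$, cover $Z$, and finitely many of them, given by $v_1,\dots,v_n$, cover $C$. Every $z^*\in Q^*$ is nonpositive on $-Q$, so
$$\|z^*\|\le\sup_{c\in C}z^*(c)\le\max_i z^*(v_i)+\tfrac12\|z^*\|.\qquad\square$$

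## 3. The case of smooth data

In this section $f$ and $g$ are Fréchet differentiable at $\bar x$, and $A:=\nabla g(\bar x)$. As in [2], for $y^*\in K^*\setminus\{0\}$ we put
$$L_{y^*}:=\{z^*\in Q^*\mid y^*\circ\nabla f(\bar x)+z^*\circ A=0\},$$
and we use the regularity condition
$$(RC)\qquad z^*\in Q^*,\ \ z^*\circ A=0\ \Longrightarrow\ z^*=0.$$

The following is [2, Theorem 3.1], with an estimate added and the assumption on the unit ball of $Z^*$ removed.

**Theorem 3.1.** *Let $Q$ be dually compact and let $y^*\in K^*\setminus\{0\}$.*

(a) *If $(RC)$ holds, there is $\rho\ge0$, depending only on $A$ and $Q$, such that*
$$\|z^*\|\le\rho\,\|z^*\circ A\|\qquad\forall z^*\in Q^*.\tag{3}$$
*In particular, $L_{y^*}$ is bounded in norm by $\rho\|y^*\circ\nabla f(\bar x)\|$.*

(b) *If $L_{y^*}$ is nonempty and bounded, then $(RC)$ holds.*

**Proof.** (a) A functional that is nonpositive on the subspace $V:=A(X)$ vanishes on it, so by $(RC)$ Lemma 2.1 applies. Write $v_i=Au_i$. Then (2) gives (3) with $\rho:=2\max_i\|u_i\|$. On $L_{y^*}$ we have $z^*\circ A=-y^*\circ\nabla f(\bar x)$.

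(b) We argue as in [2]. If $z^*\in Q^*$ and $z^*\circ A=0$, then $L_{y^*}+tz^*\subset L_{y^*}$ for all $t\ge0$. For a nonempty bounded set this forces $z^*=0$. $\square$

**Remark 3.1.** The theorem covers, for instance, $Z=\ell^\infty$ with its positive cone, which is dually compact by (4) below. The compactness assumption of [2] fails in this space, because the coordinate functionals have no weak\* convergent subsequence.

**Example 3.1.** Dual compactness cannot be deleted from (a). Take $X=Y=\mathbb R$, $K=\mathbb R_+$, $Z=\ell^2$, $Q=\ell^2_+$, $a=(2^{-n})_{n\ge1}$, $f(t)=-t$ and $g(t)=ta$. Then $\bar x=0$ solves $(\mathcal P)$, and $(RC)$ holds because all entries of $a$ are positive. Yet $L_1$ contains $2^ne_n$ for every standard unit vector $e_n$.

We next recover [2, Corollary 3.2], including the existence of multipliers. No tangent cone has to be computed.

**Corollary 3.1.** *Suppose that $K$ and $Q$ have nonempty interiors and that $\bar x$ is a weak minimum of $(\mathcal P)$. The following are equivalent:*

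(i) *there is $\bar u\in X$ with $A\bar u\in-\operatorname{int}Q$ (the Mangasarian–Fromovitz condition);*

(ii) *$(RC)$ holds;*

(iii) *$L_{y^*}$ is nonempty and bounded for some $y^*\in K^*\setminus\{0\}$.*

**Proof.** If $e\in\operatorname{int}Q$, then $e-\varepsilon U_Z\subset Q$ for some $\varepsilon>0$, and therefore
$$\varepsilon\|z^*\|\le z^*(e)\qquad\forall z^*\in Q^*.\tag{4}$$
Thus $Q$ is dually compact. Taking $e=-A\bar u$ shows that (i) implies (ii). Under (ii), the cone $A(X)-Q$ is dense by Lemma 2.1, so it meets $\operatorname{int}Q$. Hence some $Au$ lies in $Q+\operatorname{int}Q\subset\operatorname{int}Q$, and $\bar u=-u$ gives (i). Theorem 3.1(b) shows that (iii) implies (ii).

Finally assume (ii). The subspace $\{(\nabla f(\bar x)u,Au)\mid u\in X\}$ does not meet $-(\operatorname{int}K\times\operatorname{int}Q)$. Otherwise, for some $u$ and small $t>0$, we would have
$$f(\bar x+tu)-f(\bar x)\in-\operatorname{int}K,\qquad g(\bar x+tu)\in g(\bar x)-Q\subset-Q,$$
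contrary to weak minimality. Separation gives a nonzero pair $(y^*,z^*)\in K^*\times Q^*$ that vanishes on this subspace, that is, $y^*\circ\nabla f(\bar x)+z^*\circ A=0$. By $(RC)$ we have $y^*\ne0$. So $L_{y^*}$ is nonempty, and it is bounded by Theorem 3.1(a). $\square$

Now add a constraint $h(x)=0$, where $h:X\to W$ is Fréchet differentiable at $\bar x$. Put
$$L'_{y^*}:=\{(z^*,p^*)\in Q^*\times W^*\mid y^*\circ\nabla f(\bar x)+z^*\circ A+p^*\circ\nabla h(\bar x)=0\},$$
and consider
$$(RC)'\qquad (z^*,p^*)\in Q^*\times W^*,\ \ z^*\circ A+p^*\circ\nabla h(\bar x)=0\ \Longrightarrow\ (z^*,p^*)=0.$$
The reduction used in [2, Theorem 3.2] then gives that result as well.

**Corollary 3.2.** *Let $Q$ be dually compact, $W$ finite dimensional and $y^*\in K^*\setminus\{0\}$. If $(RC)'$ holds, then $L'_{y^*}$ is bounded. If $L'_{y^*}$ is nonempty and bounded, then $(RC)'$ holds.*

**Proof.** Give $Z\times W$ the maximum norm. The cone $Q\times\{0\}$ has dual cone $Q^*\times W^*$ and satisfies (1) with the compact set $C\times U_W$. Apply Theorem 3.1 to the constraint map $(g,h)$. $\square$

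## 4. The case of nonsmooth data

We recall some notions from [8]. For a set $S$ and $\bar s\in S$, the Fréchet normal cone $\hat N(S,\bar s)$ consists of the continuous linear functionals $\xi$ with $\xi(s-\bar s)\le o(\|s-\bar s\|)$ as $s\to\bar s$ in $S$. It is a norm closed convex cone. For $F:X\rightrightarrows Y$ and $(\bar x,\bar y)\in\operatorname{Gr}F$, the Fréchet coderivative is
$$\hat D^*F(\bar x,\bar y)(y^*):=\{x^*\in X^*\mid (x^*,-y^*)\in\hat N(\operatorname{Gr}F,(\bar x,\bar y))\}.$$
The normal coderivative $D_N^*F(\bar x,\bar y)$ is defined in the same way from the limiting normal cone. The map $F$ is *$N$-regular* at $(\bar x,\bar y)$ if the two coderivatives coincide there. For single-valued maps we omit $\bar y$.

The map $F$ is *pseudo-Lipschitz* at $(\bar x,\bar y)$ with constant $\ell$ if there is a neighbourhood $O$ of $\bar y$ such that $F(x)\cap O\subset F(x')+\ell\|x-x'\|U_Y$ for all $x,x'$ near $\bar x$.

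**Theorem 4.1.** *Let $X$ and $Z$ be reflexive Banach spaces, let $Q$ be dually compact, and let $F$ be pseudo-Lipschitz at $(\bar x,\bar y)$ with constant $\ell$. Suppose that $g:X\to Z$ satisfies*
$$z^*\in Q^*,\ \ 0\in\hat D^*g(\bar x)(z^*)\ \Longrightarrow\ z^*=0.\tag{5}$$
*Then there is $\rho\ge0$ such that $\|z^*\|\le\rho\ell\|y^*\|$ whenever $y^*\in Y^*$, $z^*\in Q^*$ and*
$$0\in\hat D^*F(\bar x,\bar y)(y^*)+\hat D^*g(\bar x)(z^*).\tag{6}$$

**Proof.** Let $T\subset X\times Z$ be the negative polar of $\hat N(\operatorname{Gr}g,(\bar x,g(\bar x)))$. By reflexivity and the bipolar theorem,
$$x^*\in\hat D^*g(\bar x)(z^*)\iff x^*(u)\le z^*(v)\quad\forall(u,v)\in T.\tag{7}$$
So (5) is the hypothesis of Lemma 2.1 for $V:=\{-v\mid(u,v)\in T\text{ for some }u\}$. We obtain $(u_1,v_1),\dots,(u_n,v_n)\in T$ such that $\|z^*\|\le2\max_i z^*(-v_i)$ on $Q^*$. Put $\rho:=2\max_i\|u_i\|$.

Given (6), choose $x^*\in\hat D^*F(\bar x,\bar y)(y^*)$ with $-x^*\in\hat D^*g(\bar x)(z^*)$. By (7), $z^*(-v_i)\le x^*(u_i)$, so $\|z^*\|\le\rho\|x^*\|$.

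It remains to check the standard bound $\|x^*\|\le\ell\|y^*\|$. For a unit vector $u$ and small $t>0$, choose $y_t\in F(\bar x+tu)$ with $\|y_t-\bar y\|\le\ell t$. The definition of a Fréchet normal gives
$$t\,x^*(u)\le y^*(y_t-\bar y)+o(t)\le t\ell\|y^*\|+o(t).$$
Divide by $t$ and let $t\downarrow0$. $\square$

Consider now
$$(\mathcal P')\qquad\min F(x)\quad\text{subject to } g(x)\in-Q,$$
with feasible set $S$. A pair $(\bar x,\bar y)\in\operatorname{Gr}F$ with $\bar x\in S$ is a *Pareto minimum* if $(F(S)-\bar y)\cap-K=\{0\}$.

For the existence of multipliers we use the same result as [2], the multiplier rule of Zheng and Ng [11, Theorem 4.3], in the form quoted in [2, Theorem 4.2]. We write out the standing assumptions of [11] that $\operatorname{Gr}F$ is closed and $K$ is pointed and nontrivial.

> Let $X,Y,Z$ be Asplund spaces, let $K\ne\{0\}$ be pointed, and let $K$ and $Q$ be dually compact. Let $(\bar x,\bar y)$ be a Pareto minimum of $(\mathcal P')$. Suppose that $F$ has closed graph and is pseudo-Lipschitz at $(\bar x,\bar y)$, and that $g$ is locally Lipschitz. Then there are $y^*\in K^*$ and $z^*\in Q^*$ with $\|y^*\|+\|z^*\|=1$ and
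> $$0\in D_N^*F(\bar x,\bar y)(y^*)+D_N^*g(\bar x)(z^*).\tag{8}$$

**Corollary 4.1.** *In addition to the hypotheses of this rule, suppose that $X,Y,Z$ are reflexive, that $F$ and $g$ are $N$-regular at $(\bar x,\bar y)$ and $\bar x$ respectively, and that (5) holds. Then, for some $y^*\in K^*$ with $\|y^*\|=1$, the set of $z^*\in Q^*$ satisfying (8) is nonempty and bounded.*

**Proof.** By $N$-regularity, (8) and (6) coincide. The pair supplied by the rule is nonzero and satisfies $\|z^*\|\le\rho\ell\|y^*\|$, so $y^*\ne0$. Divide the pair by $\|y^*\|$. For the normalized $y^*$, Theorem 4.1 bounds every solution $z^*\in Q^*$ of (8) by $\rho\ell$. $\square$

This is [2, Theorem 4.4]. If $g$ is continuously Fréchet differentiable at $\bar x$, it is Lipschitz near $\bar x$ and both of its coderivatives at $z^*$ equal $\{z^*\circ\nabla g(\bar x)\}$ [8, Theorem 1.38]. That case is [2, Theorem 4.3]. We do not treat the finite dimensional result for set-valued constraints, [2, Theorem 4.6], where the normal cones need not be convex.

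## 5. Application

The control approximation problem of [2, Section 5] minimizes
$$h(x):=f(x)+\sum_{i=1}^m\alpha_i\,|||\Lambda_ix-a^i|||\qquad\text{subject to }g(x)\in-Q.$$
Here $\Lambda_i$ are bounded linear operators from $X$ to a normed space $W$, $a^i\in W$, $\alpha_i\ge0$, and $|||\cdot|||:W\to K$ is a vector-valued norm. If this norm is locally Lipschitz, then by homogeneity it has a global Lipschitz constant $\ell_0$. We write $\partial$ for the limiting subdifferential.

**Proposition 5.1.** *Let $X$ be a Banach space and $Q$ be dually compact. Let $g$ be Fréchet differentiable at $\bar x$ and satisfy $(RC)$, with $\rho$ as in (3). Suppose that $f$ is $\ell_f$-Lipschitz near $\bar x$ and $|||\cdot|||$ is $\ell_0$-Lipschitz. If $y^*\in K^*$, $z^*\in Q^*$ and $-z^*\circ\nabla g(\bar x)\in\partial(y^*\circ h)(\bar x)$, then*
$$\|z^*\|\le\rho\Big(\ell_f+\ell_0\sum_{i=1}^m\alpha_i\|\Lambda_i\|\Big)\|y^*\|.$$

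**Proof.** The expression in parentheses is a Lipschitz constant of $h$ near $\bar x$. Limiting subgradients of a locally Lipschitz function are bounded in norm by its Lipschitz constant [8, Corollary 1.81]. Apply (3). $\square$

Thus the boundedness assertion of [2, Theorem 5.1] needs neither reflexivity nor $N$-regularity, and the bound does not depend on the points $a^i$.

## 6. Conclusions

For a dually compact cone, the regularity condition of [2] provides finitely many directions that control the norm on the whole dual cone. The multiplier equation prescribes the values of a multiplier on these directions, and boundedness follows. In the nonsmooth setting of Section 4, the same lemma replaces the two further weak\* limit arguments of [2].

## References

[1] J.M. Borwein, Y. Lucet, B.S. Mordukhovich, Compactly epi-Lipschitzian convex sets and functions in normed spaces, J. Convex Anal. 7 (2000) 375–393.

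[2] M. Durea, J. Dutta, Chr. Tammer, Bounded sets of Lagrange multipliers for vector optimization problems in infinite dimension, J. Math. Anal. Appl. 348 (2008) 589–606.

[3] J. Dutta, C.S. Lalitha, Bounded sets of KKT multipliers in vector optimization, J. Global Optim. 36 (2006) 425–437.

[4] J. Gauvin, A necessary and sufficient regularity condition to have bounded multipliers in nonconvex programming, Math. Program. 12 (1977) 136–138.

[5] X. Liu, Q. Lü, H. Zhang, X. Zhang, Verifiable constraint qualifications for infinite-dimensional optimization problems and their applications to optimal control problems, arXiv:2102.00652.

[6] P.D. Loewen, Limits of Fréchet normals in nonsmooth analysis, in: Optimization and Nonlinear Analysis, Pitman Res. Notes Math. Ser. 244, Longman, 1992, pp. 178–188.

[7] O.L. Mangasarian, S. Fromovitz, The Fritz John necessary optimality conditions in the presence of equality and inequality constraints, J. Math. Anal. Appl. 17 (1967) 37–47.

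[8] B.S. Mordukhovich, Variational Analysis and Generalized Differentiation I: Basic Theory, Springer, Berlin, 2006.

[9] J. Peetre, Another approach to elliptic boundary problems, Comm. Pure Appl. Math. 14 (1961) 711–731.

[10] J.-Ch. Pomerol, The boundedness of the Lagrange multipliers set and duality in mathematical programming, Z. Oper. Res. 25 (1981) 191–204.

[11] X.Y. Zheng, K.F. Ng, The Fermat rule for multifunctions on Banach spaces, Math. Program. Ser. A 104 (2005) 69–90.

[12] J. Zowe, S. Kurcyusz, Regularity and stability for the mathematical programming problem in Banach spaces, Appl. Math. Optim. 5 (1979) 49–62.
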